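# Parallel Gibbs Sampling Beyond Colorings: A Square-Root Law for Attractive Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chromatic sampler of Gonzalez, Low, Gretton and Guestrin performs a Gibbs sweep of a $k$-colored Markov random field on $n$ variables in time $O(n/p+k)$ with $p$ processors. On dense models $k$ can equal $n$, and later bounds that avoid $k$ require weak interactions. We show that for attractive (log-supermodular) models the term $k$ can be replaced by $\sqrt n$, with no condition on the graph, the order of the factors, or their strength. A simple speculative sampler reproduces the random scan Gibbs chain exactly. On binary models, started from the all-zero or all-one state, it takes expected time $O(n/p+\sqrt n)$ per sweep over any run of at least $\log n$ sweeps. On any fixed ordered alphabet and from any start, the same rate holds in the long run, and each individual sweep takes expected time $O(n/p+n^{3/4})$. The binary result also accelerates exact sampling by coupling from the past. Finally, we prove that $\sqrt n$ is optimal up to logarithmic factors among algorithms that make polynomially many density evaluations per round.

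## 1 INTRODUCTION

Each step of a Gibbs sampler reads values written by earlier steps, so running many steps at once can change the distribution being sampled. Gonzalez et al. [2011] avoid this by updating together only variables that share a color in the Markov random field (MRF). Their Proposition 3.1 shows that the resulting **Chromatic** sampler reproduces a sequential Gibbs chain and completes a sweep in time $O(n/p+k)$. However, a clique or a single factor on $k$ variables already forces $k$ colors. For a fully connected model the guarantee gives no speedup.

Later work removes the coloring by limiting the strength of the interactions. Building on Feng et al. [2021], Liu and Yin [2022] simulate $T$ random scan sweeps in $O(CT+\log n)$ rounds, where $C$ is an operator norm of the Dobrushin influence matrix. Lee [2024] and Anari et al. [2026] parallelize block dynamics for spin glasses at high temperature. None of these results helps on dense, strongly coupled models. For an Ising model with unit couplings on the complete graph, both $k$ and $C$ are of order $n$.

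In this work we show that the *sign* of the interactions suffices, whatever their strength. We study **attractive** models, which include ferromagnets with arbitrary external fields, dense binary segmentation models with higher-order agreement factors, and gray-level image models with convex difference penalties. Our **Lookahead** sampler guesses a batch of updates from the current state and checks them in parallel. On attractive models it replaces $O(n/p+k)$ by
$$O\left(\frac np+\sqrt n\right)$$
per sweep, in the senses made precise in Theorem 3.2. To our knowledge, no bound of the form $n^{1-\varepsilon}$ was known for all attractive models, even binary pairwise ones.

The main step is a new inequality for the Gibbs chain itself. A single update can change all $n$ conditional distributions by a constant amount. We prove that along a binary trajectory from an extreme state, the change summed over all conditionals is only $O(1)$ per update on average. The reason is that influence between two attractive variables is mutual. Large influence, if sustained, would make a small perturbation grow exponentially, and a perturbation cannot affect more than $n$ variables.

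We also construct attractive models on which the Gibbs sampler reaches its target in $O(n\log n)$ steps, yet every algorithm with polynomially many density evaluations per round needs nearly $\sqrt n$ rounds. The exponent $1/2$ is therefore the right one.

## 2 THE GIBBS SAMPLER ON ATTRACTIVE MODELS

Let $\pi$ be a positive distribution on $\{0,\ldots,q-1\}^n$, with $n\ge2$ and states ordered coordinatewise. We call $\pi$ **attractive** if
$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y)\qquad\text{for all }x,y. \tag{2.1}$$
A factorized model is attractive whenever each of its factors satisfies Eq. (2.1). We use "increasing" and "decreasing" in the weak sense, and write $x^{j\leftarrow a}$ for $x$ with coordinate $j$ set to $a$.

Let $g_j(x,U)$ be the $U$-quantile of the conditional law of coordinate $j$ given $x_{-j}$, and let $m_j(x)$ be the mean of this law. Neither depends on $x_j$. By Eq. (2.1) the conditional law increases with $x$ in likelihood ratio order, so both $g_j$ and $m_j$ are increasing in $x$.

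The random scan Gibbs sampler draws independent **seeds** $(I_t,U_t)$, uniform on $\{1,\ldots,n\}\times(0,1)$. It obtains $X_t$ from $X_{t-1}$ by setting coordinate $I_t$ to $g_{I_t}(X_{t-1},U_t)$. A **sweep** is $n$ such steps. The chain is ergodic and reversible with respect to $\pi$. Two ordered states remain ordered when they are driven by the same seeds.

As in Gonzalez et al. [2011], one conditional update on one processor takes unit time, and the aim is to advance a single chain. Fast parallel samplers of other kinds exist in special settings. Pairwise ferromagnets with nonzero fields of a common sign can be sampled in polylogarithmic time through the random cluster model [Chen et al., 2025, Harris et al., 2026]. Arbitrary distributions can be sampled in a sublinear number of rounds given an oracle that sums out variables [Anari et al., 2024]. We use only the single-variable conditionals that the sequential sampler uses.

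## 3 THE LOOKAHEAD SAMPLER

The Lookahead sampler (Alg. 1) fixes the seeds in advance. It predicts the next $p$ updates as though the state did not change, and then recomputes each update under the assumption that the earlier predictions were correct. It advances as far as the first disagreement, which we call a **miss**.

**Algorithm 1: The Lookahead Sampler**

```
Input: state X_0, seeds (I_t, U_t) for t = 1..N
1  s ← 0
2  while s < N do                                   // one round
3      e ← min(s + p, N)
4      forall t = s+1..e in parallel:  y_t ← g_{I_t}(X_s, U_t)
       // Z_t denotes X_s with y_{s+1},..,y_t written in order
       // at the coordinates I_{s+1},..,I_t
5      forall t = s+1..e in parallel:  y'_t ← g_{I_t}(Z_{t-1}, U_t)
6      s' ← the first t with y'_t ≠ y_t, or e if there is none
7      commit the updates y'_{s+1},..,y'_{s'};  s ← s'
```

Each round costs two conditional updates per processor. The states $Z_t$ need not be stored, since after sorting the pairs $(I_t,t)$ any coordinate of $Z_t$ can be found by binary search. Charging for this bookkeeping multiplies our bounds by $O(1+\log p)$.

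The guess-and-check scheme is not new. It is a form of pre-fetching [Brockwell, 2006] and parallels the sampler of Anari et al. [2024]. It is closest to the Online Picard algorithm of Grazzi and Zanella [2025], who prove a square-root speedup for Metropolis chains on smooth continuous targets. Our contribution is an analysis that needs no smoothness or bound on the interactions.

The cost is governed by the movement of the conditionals. Define
$$M(x)=\sum_j x_j,\qquad S(x)=\sum_j m_j(x),\qquad V_N=\sum_{t=1}^N\mathbf E\,\big|S(X_t)-S(X_{t-1})\big|.$$
The following bound balances long rounds against early misses, in the manner of Karp et al. [1988].

**Proposition 3.1 (Rounds and Variation).** *Alg. 1 produces exactly the sequential trajectory $X_1,\ldots,X_N$. If $\pi$ is attractive, its number of rounds $R_N$ satisfies*
$$\mathbf E R_N\le 1+\frac Np+2\sqrt{\frac{NV_N}{n}}.$$

*Proof.* In a round that starts at $s$, induction on $t$ gives $Z_{t-1}=X_{t-1}$ for $s<t\le s'$. Hence every committed value is correct.

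Let $s(t)<t$ be the start of the round that commits step $t$. Step $t$ is a miss exactly when $g_{I_t}(X_{s(t)},U_t)\ne g_{I_t}(X_{t-1},U_t)$. By induction, $s(t)$ is therefore determined by the first $t-1$ seeds.

For $x\le y$ and uniform $U$, the difference $g_j(y,U)-g_j(x,U)$ is a nonnegative integer. It is thus nonzero with probability at most $m_j(y)-m_j(x)$. Consecutive states of the chain are comparable, so a union bound gives
$$\mathbf P(\text{miss at }t\mid\text{first }t-1\text{ seeds})\le\frac1n\sum_{r=s(t)+1}^{t-1}\big|S(X_r)-S(X_{r-1})\big|. \tag{3.1}$$

Fix an integer $1\le\ell\le p$. At most $N/\ell$ rounds commit $\ell$ or more steps. Every other round, except possibly the last, ends in a miss with $t-s(t)<\ell$. When Eq. (3.1) is summed over the steps with $t-s(t)<\ell$, each $r$ appears at most $\ell-1$ times. Hence
$$\mathbf ER_N\le 1+N/\ell+(\ell-1)V_N/n.$$
Take $\ell=\min\{p,\lceil\sqrt{nN/V_N}\rceil\}$, or $\ell=p$ if $V_N=0$. □

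The trivial estimate $V_N\le qnN$ gives no speedup. Section 4 proves much smaller estimates, which yield our main result.

**Theorem 3.2 (Parallel Execution Without Coloring).** *Let $\pi$ be any attractive model. With $p$ processors the Lookahead sampler simulates the ergodic random scan Gibbs sampler exactly, and the following bounds hold with absolute constants.*

*(a) If $q=2$ and $X_0$ is the all-zero or all-one state, then for every $N$,*
$$\mathbf ER_N=O\left(\frac Np+\frac N{\sqrt n}+\sqrt{N\log n}\right).$$
*In particular, any run of at least $\log n$ sweeps takes expected time $O(n/p+\sqrt n)$ per sweep.*

*(b) For every $q$ and every $X_0$, the long-run number of rounds per sweep satisfies*
$$\limsup_{N\to\infty}\frac nN\,\mathbf ER_N\le \frac np+2q\sqrt n.$$

*(c) For every $q$, every $X_0$ and $1\le N\le 2n$, we have $\mathbf ER_N=O(N/p+\sqrt q\,N^{3/4})$.*

*Proof.* Lemma 4.3 gives $V_N=O(N+n\log n)$ in case (a). Lemma 4.1 gives $\lim V_N/N\le q^2$ in case (b). Lemma 4.4 gives $V_N=O(qn\sqrt N)$ in case (c). Substitute each into Proposition 3.1. □

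The simulated chain is unchanged, so in case (a) any burn-in of at least $n\log n$ steps is shortened by a factor of order $\min\{p,\sqrt n\}$. With $p=\lceil\sqrt n\rceil$ the expected number of conditional updates is within a constant factor of the sequential count.

Our bounds hold in expectation and concern the random scan, whereas the Chromatic bound is deterministic and concerns a fixed scan. The earlier samplers remain preferable when $k$ or $C$ is well below $\sqrt n$.

### 3.1 Exact Samples and Nearly Attractive Models

Monotone coupling from the past [Propp and Wilson, 1996] runs the chain only from the two extreme states. These are precisely the starts covered by Theorem 3.2(a). Let $t_{\rm mix}$ be the number of sequential steps needed to come within total variation distance $1/4$ of $\pi$ from every state.

**Corollary 3.3 (Parallel Exact Sampling).** *For a binary attractive model let $\tau=\max\{n,t_{\rm mix}\}$. Without knowing $\tau$, one can draw an exact sample from $\pi$ in expected time*
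$$O\left(\frac{\tau\log n}{\min\{p,\sqrt n\}}\right).$$

*Proof.* Fix seeds for all negative times. For $N=1,2,4,\ldots$, use Alg. 1 to run both extreme states through the last $N$ seeds, and stop when the results agree. Propp and Wilson show that the common result has law $\pi$.

The two runs are ordered, so their probability of disagreement is at most the expected difference of $M$. This is at most $n$ times the total variation distance between their laws, and hence at most $n2^{-\lfloor N/\tau\rfloor}$ by submultiplicativity [Levin and Peres, 2017, Chapter 4].

By Theorem 3.2(a), the stages with $N\le10\tau\log_2n$ together have the stated cost. A longer stage uses at most $2N$ rounds and is reached with probability at most $2n2^{-N/(2\tau)}$. These stages contribute $O(\tau/n)$ in total. □

Since Theorem 3.2(c) allows any start, it also tolerates variables with arbitrary interactions.

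**Corollary 3.4 (Exceptional Variables).** *Let $\pi$ be positive, and let $B$ be a set of $d$ variables such that $\pi(\cdot\mid x_B)$ is attractive for every $x_B$. Then a sweep from any state can be simulated exactly in expected time*
$$O\left(n/p+\sqrt q\,(d+1)^{1/4}n^{3/4}\right).$$

*Proof.* If $d\ge n/2$, sequential execution suffices. Otherwise perform the updates in $B$ one at a time, and run Alg. 1 between them.

Condition on which steps select $B$, and let $J$ be their number. The other steps form $J+1$ stretches of lengths $N_a\le n\le2(n-d)$. Each stretch is a random scan of an attractive model on $n-d$ variables, so Theorem 3.2(c) applies to it. By concavity $\sum_aN_a^{3/4}\le(J+1)^{1/4}n^{3/4}$. The claim follows from Jensen's inequality, $\mathbf EJ=d$, and $d\le d^{1/4}n^{3/4}$. □

## 4 THE VARIATION OF THE CONDITIONALS

We bound $V_N$ in three settings. We begin with equilibrium, where reversibility gives a short argument. We then treat extreme starting states, which is the core of the paper, and finish with arbitrary starting states.

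It is convenient to use the chain $\tilde X_t$ that makes its steps at the times of an independent Poisson process of rate $n$. Its generator is
$$\mathcal Lf(x)=\sum_j\mathbf E_U\big[f(x^{j\leftarrow g_j(x,U)})-f(x)\big].$$
The semigroup $e^{t\mathcal L}$ maps increasing functions to increasing functions. Let $\tilde V(T)$ be the expected total variation of the path $S(\tilde X_t)$ on $[0,T]$. By Chebyshev's inequality, a Poisson variable of mean $2N$ is below $N$ with probability at most $2N/(N+1)^2\le1/2$. Therefore
$$V_N\le2\tilde V(2N/n). \tag{4.1}$$

### 4.1 Equilibrium

**Lemma 4.1 (Long-Run Variation).** *For an attractive model and any start, $\lim_{N\to\infty}V_N/N\le q^2$.*

*Proof.* By ergodicity the limit is $\mathbf E|\Delta S|$, where $\Delta$ denotes the increment over one stationary step. The increment $\Delta M$ is an integer that vanishes only if the state is unchanged, and $\Delta S$ never has the opposite sign. Hence $|\Delta S|\le\Delta M\,\Delta S$.

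Reversibility gives $\mathbf E[\Delta M\,\Delta f]=-\frac2n\mathbf E_\pi[f\,\mathcal LM]$ for every $f$. Taking $f=\mathcal LM=S-M$ makes the right side nonpositive. Thus $\mathbf E[\Delta M\,\Delta S]\le\mathbf E(\Delta M)^2\le q^2$. □

This argument says nothing about burn-in, during which the chain may visit only states of negligible probability under $\pi$.

### 4.2 Extreme Starting States

In this subsection $q=2$. Let $x^i$ be $x$ with coordinate $i$ flipped, and let $\partial_if(x)=f(x^{i\leftarrow1})-f(x^{i\leftarrow0})$. For $i\ne j$ define the following functions of $x$:
$$r_i=|m_i-x_i|,\qquad v_i=m_i(1-m_i),\qquad a_{ij}=\partial_im_j.$$
They are the flip rate of $i$, its conditional variance, and its influence on $j$. We have $v_i\le r_i$ and $0\le a_{ij}\le1$, and
$$\mathcal Lf(x)=\sum_jr_j\,\big(f(x^j)-f(x)\big)=\sum_j(m_j-x_j)\,\partial_jf(x).$$

Influence is mutual, in the sense that at every state
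$$a_{ji}\ge v_i\,a_{ij}. \tag{4.2}$$
To see this, fix the other coordinates and let $\kappa=\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})\ge1$ be the cross ratio of the pair $(i,j)$. Let $m^0\le m^1$ be the values of $m_i$ at $x_j=0$ and $x_j=1$. Their odds differ by the factor $\kappa$, so
$$a_{ji}=m^1-m^0=(1-1/\kappa)\,m^1(1-m^0)\ge(1-1/\kappa)\,v_i.$$
The same identity with $i$ and $j$ exchanged gives $a_{ij}\le1-1/\kappa$. This proves Eq. (4.2).

**Lemma 4.2 (Influence Budget).** *For a binary attractive model, any initial law and any $T>0$,*
$$\int_0^T\mathbf E\sum_{i\ne j}v_i(\tilde X_t)\,a_{ij}(\tilde X_t)\,dt\le11\,n\,(T+\log n).$$

*Proof.* Let $f_t=e^{(T-t)\mathcal L}M$ and $u_i(t,x)=\partial_if_t(x)$. Thus $u_i$ is the effect of coordinate $i$ at time $t$ on the expected number of ones at time $T$. Copies of the chain started from $x^{i\leftarrow0}$ and $x^{i\leftarrow1}$ with the same seeds stay ordered, and they differ at $i$ until $i$ is updated. Hence
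$$e^{-(T-t)}\le u_i(t,x)\le n,\qquad u_i(T,x)=1. \tag{4.3}$$
We track the potential $\sum_i\log u_i$, omitting the argument $t$.

*Step 1: the drift of the potential.* Neither $m_i$ nor $u_i$ depends on $x_i$, so $\partial_i[(m_i-x_i)u_i]=-u_i$. For $j\neq i$, the discrete product rule and $\partial_iu_j=\partial_ju_i$ give
$$\partial_i\big[(m_j-x_j)u_j\big](x)=(m_j-x_j)\,\partial_ju_i(x)+a_{ij}\,u_j(x^i).$$
Summing over all $j$ and using $\frac{d}{dt}f_t=-\mathcal Lf_t$, we obtain
$$\Big(\frac d{dt}+\mathcal L\Big)u_i(x)=u_i(x)-\sum_{j\ne i}a_{ij}\,u_j(x^i). \tag{4.4}$$

Let $\varphi(z)=z-1-\log z$, and define the nonnegative quantities
$$b_{ij}=a_{ij}\,\frac{u_j(x^i)}{u_i(x)},\qquad c_{ij}=r_i\,\varphi\!\left(\frac{u_j(x^i)}{u_j(x)}\right).$$
By the definition of $\varphi$ we have $\mathcal L\log u_i=\mathcal Lu_i/u_i-\sum_{j\ne i}c_{ji}$. Together with Eq. (4.4) this gives
$$\Big(\frac d{dt}+\mathcal L\Big)\sum_i\log u_i=n-\sum_{i\ne j}(b_{ij}+c_{ij}).$$
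Taking expectations along the chain, integrating, and using Eq. (4.3),
$$\int_0^T\mathbf E\sum_{i\ne j}(b_{ij}+c_{ij})\,dt=nT+\mathbf E\sum_i\log u_i(0,\tilde X_0)\le n(T+\log n). \tag{4.5}$$

*Step 2: removing the weights.* We claim that at every time and state,
$$v_i\,a_{ij}\le11c_{ij}+2b_{ij}+2b_{ji}. \tag{4.6}$$
Put $\beta=u_j(x^i)/u_j(x)$. There are three cases.

1. Suppose $|\beta-1|\ge1/2$. Then $\varphi(\beta)\ge\min\{\varphi(1/2),\varphi(3/2)\}>1/11$, so $11c_{ij}\ge r_i\ge v_ia_{ij}$.

2. Suppose $|\beta-1|<1/2$ and $u_i(x)\le u_j(x)$. Then $u_j(x^i)\ge u_i(x)/2$, so $2b_{ij}\ge a_{ij}\ge v_ia_{ij}$.

3. Suppose $|\beta-1|<1/2$ and $u_i(x)>u_j(x)$. Then
$$|u_i(x^j)-u_i(x)|=|\partial_i\partial_jf_t(x)|=|u_j(x^i)-u_j(x)|<u_j(x)/2.$$
Hence $u_i(x^j)>u_j(x)/2$, and $2b_{ji}\ge a_{ji}\ge v_ia_{ij}$ by Eq. (4.2).

Summing Eq. (4.6) over ordered pairs gives $\sum v_ia_{ij}\le11\sum(b_{ij}+c_{ij})$. Now apply Eq. (4.5). □

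The budget weights each variable by its variance $v_i$, whereas $\tilde V$ weights it by the possibly much larger flip rate $r_i$. We close this gap using the fact that a monotone density stays monotone, which also underlies the censoring inequality of Peres and Winkler [2013].

**Lemma 4.3 (Variation From an Extreme State).** *Let $\pi$ be binary and attractive, and let the initial law $\mu_0$ have increasing or decreasing density $\mu_0/\pi$. This includes both extreme states. Then*
$$V_N\le88N+44n\log n+2n.$$

*Proof.* Suppose the density is increasing. The other case follows by exchanging $0$ and $1$. Let $\mu_t$ be the law of $\tilde X_t$. By reversibility $\mu_t/\pi=e^{t\mathcal L}(\mu_0/\pi)$, which is increasing. Hence $\mu_t(x_i=0\mid x_{-i})\le1-m_i(x)$.

The function $S$ rises only when a coordinate flips from $0$ to $1$. Neither $m_i$ nor $\partial_iS=\sum_{j\ne i}a_{ij}$ depends on $x_i$. The expected rate of upward variation at time $t$ is therefore
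$$\mathbf E_{\mu_t}\sum_i(1-x_i)\,m_i\,\partial_iS\le\mathbf E_{\mu_t}\sum_{i\ne j}v_i\,a_{ij}.$$
Since $0\le S\le n$, the downward variation of any path exceeds its upward variation by at most $n$. Lemma 4.2 gives $\tilde V(T)\le22n(T+\log n)+n$, and Eq. (4.1) completes the proof. □

### 4.3 Arbitrary Starting States

We return to general $q$. A monotone Boolean function has total influence $O(\sqrt n)$ under the uniform measure [O'Donnell, 2014]. The next lemma proves an analogue along an attractive Gibbs chain.

**Lemma 4.4 (Variation From Any State).** *For an attractive model and any starting state, $\tilde V(T)\le e^{2T}q\,n^{3/2}\sqrt T$. Consequently $V_N=O(qn\sqrt N)$ for $N\le2n$.*

*Proof.* Let $K_i^+$ and $K_i^-$ be the kernels that replace $x_i$ by $\max\{x_i,g_i(x,U)\}$ and $\min\{x_i,g_i(x,U)\}$ respectively. Put $\mathcal L^\pm=\sum_i(K_i^\pm-\mathrm{Id})$, so that $\mathcal L=\mathcal L^++\mathcal L^-$. Let $\mathcal A=\mathcal L^+-\mathcal L^-$. For increasing $f$,
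$$\mathcal Af(x)=\sum_i\mathbf E_U\big|f(x^{i\leftarrow g_i(x,U)})-f(x)\big|.$$
We claim that for increasing $f$,
$$(\mathcal{LA}-\mathcal{AL})f=2\sum_{i,j}\big(K_j^-K_i^+-K_i^+K_j^-\big)f\le2\mathcal Af. \tag{4.7}$$
The equality is a direct expansion. In each product the left kernel acts on the state first.

If $i\ne j$, use the same two seeds in both orders. Lowering $j$ and then raising $i$ ends at or below the result of raising $i$ and then lowering $j$. These terms are therefore nonpositive.

If $i=j$, let $Y$ and $Y'$ be the independent conditional draws used to raise and to lower. The two orders end at $\max\{\min\{x_i,Y'\},Y\}$ and $\min\{\max\{x_i,Y\},Y'\}$. These agree when $Y\le Y'$, and otherwise equal $Y$ and $Y'$. Viewing $f$ as a function of coordinate $i$, the term equals
$$\mathbf E\big(f(Y)-f(Y')\big)_+\le\mathbf E\big(f(Y)-f(x_i)\big)_++\mathbf E\big(f(x_i)-f(Y')\big)_+=\mathbf E\big|f(Y)-f(x_i)\big|.$$
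Summing over $i$ proves Eq. (4.7).

Now fix $t>0$. For $0\le s\le t$ let $f_s=e^{(t-s)\mathcal L}S$ and $\alpha(s)=\mathbf E\,\mathcal Af_s(\tilde X_s)$. Then $\alpha(t)=\tilde V'(t)$. Eq. (4.7) gives $\alpha'\le2\alpha$, so $\alpha(s)\ge e^{-2t}\alpha(t)$.

By Cauchy–Schwarz, $(\mathcal Af)^2\le n\,\Gamma f$, where
$$\Gamma f=\sum_i\mathbf E_U\big(f(x^{i\leftarrow g_i(x,U)})-f(x)\big)^2=\mathcal L(f^2)-2f\mathcal Lf.$$
Since $\frac d{ds}\mathbf Ef_s(\tilde X_s)^2=\mathbf E\,\Gamma f_s(\tilde X_s)$ and the start is deterministic,
$$t\,e^{-4t}\alpha(t)^2\le\int_0^t\alpha(s)^2ds\le n\operatorname{Var}S(\tilde X_t)\le q^2n^3/4.$$
Thus $\tilde V'(t)\le e^{2t}qn^{3/2}/(2\sqrt t)$. Integrate, and apply Eq. (4.1). □

## 5 LIMITS ON PARALLEL SPEEDUP

We now show that a different algorithm cannot improve the exponent in Theorem 3.2(a). Write $\pi\propto e^H$ and fix $c\ge1$. We consider randomized algorithms that learn about $H$ by evaluating it at up to $n^c$ states per round, with unlimited computation between rounds. A binary conditional update takes two such evaluations.

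Our construction adapts the nested layers that Chakrabarty et al. [2022] use for submodular minimization. The additional requirement here is that the Gibbs sampler itself must pass through the layers quickly.

**Theorem 5.1 (Optimality of the Square Root).** *For all large $n$ there are a number $N=O(n\log n)$ and a family of binary attractive models with the following properties. The constants depend only on $c$.*

*(i) On each model, $N$ Gibbs steps from the all-zero state give a law within total variation distance $0.03$ of $\pi$.*

*(ii) Any algorithm whose output on each model is within distance $1/2$ of $\pi$, or of the law of $X_N$, needs $\Omega(\sqrt{n/\log\log n})$ expected rounds on some model.*

On these models the Lookahead sampler needs $O(\sqrt n\log n)$ expected rounds with $\lceil\sqrt n\rceil$ processors.

*Proof. The models.* Let $w=\lceil(c+2)\log_2n\rceil$ and $h=\lfloor\sqrt{n/\log w}\rfloor$. Divide the variables into $h$ layers, each consisting of $w$ pairs of groups, so that every group has at least $n/(4wh)$ variables. A key $z_\ell\in\{0,1\}^w$ selects one group from each pair in layer $\ell$. Call the selected groups and their variables *correct*, and the others *wrong*.

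Let $C_\ell(x)$ and $E_\ell(x)$ count the correct and the wrong variables of layer $\ell$ that equal one. Let $P_\ell(x)$ be the product, over the correct groups of layer $\ell$, of the number of ones in the group. We say that $x$ *matches* layer $\ell$ if $P_\ell\ge1$ and $E_\ell=0$. A given $x$ matches for at most one value of $z_\ell$.

Let $|x_{>\ell}|$ count the ones in later layers, and put $W_\ell=4^{n(h+1-\ell)}$. Starting from $\psi_{h+1}=0$, define
$$\psi_\ell=2W_\ell C_\ell+P_\ell B_\ell,\qquad B_\ell=\begin{cases}\psi_{\ell+1}&\text{if }E_\ell=0,\\ 3nW_{\ell+1}\,E_\ell\,(1+|x_{>\ell}|)&\text{if }E_\ell\ge1,\end{cases}$$
and set $H=\psi_1-\sum_\ell W_\ell(C_\ell+E_\ell)$. Any product of distinct $P_\ell$ is at most $2^n$. For large $n$, downward induction gives
$$0\le\psi_\ell\le3nW_\ell,\qquad 2^nB_\ell\le6n^32^nW_{\ell+1}\le W_\ell/4. \tag{5.1}$$

*Attractiveness.* The class of nonnegative increasing supermodular functions is closed under sums and products, and it contains $C_\ell$ and $P_\ell$. Suppose it contains $\psi_{\ell+1}$. For fixed $E_\ell$, the function $B_\ell$ of the later layers is then in the class.

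The increment of $B_\ell$ from $E_\ell=0$ to $E_\ell=1$ is $3nW_{\ell+1}(1+|x_{>\ell}|)-\psi_{\ell+1}$. Each further increment is $3nW_{\ell+1}(1+|x_{>\ell}|)$. By Eq. (5.1) these increments are nonnegative and increase with both $E_\ell$ and $x_{>\ell}$. So $B_\ell$ and $\psi_\ell$ are in the class. Since $H$ differs from $\psi_1$ by a linear function, Eq. (2.1) holds.

*Convergence.* If $x$ matches all layers before $\ell$, then $\Pi=P_1\cdots P_{\ell-1}\ge1$. Unrolling the recursion and using Eq. (5.1),
$$H(x)=F(x_{<\ell})+W_\ell\big((2\Pi-1)C_\ell-E_\ell\big)+\epsilon(x),\qquad|\epsilon(x)|\le W_\ell/4, \tag{5.2}$$
for a function $F$ of the earlier layers.

Let $x^*$ be the indicator of the correct variables. For $x\ne x^*$, apply Eq. (5.2) at the first layer where the two differ. This gives $H(x^*)-H(x)\ge4^n/2$, so $\pi(x^*)=1-o(1)$.

Consider a state in which all wrong variables are zero. If a variable's earlier layers are all matched, Eq. (5.2) shows that its conditional log odds are at least $4^n/2$ when it is correct and at most $-4^n/2$ when it is wrong. If some earlier layer is unmatched, that layer has product zero, and the log odds of a variable in layer $\ell$ equal $-W_\ell$. So with probability $1-o(1)$, throughout the first $n^2$ steps:

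- no wrong variable is set to one;
- every update of a correct variable whose earlier layers are matched sets it to one.

On this event the matched initial layers stay matched. The next layer is matched once each of its $w$ correct groups has been selected, which takes at most $4wh(1+\log w)$ steps in expectation. After all layers are matched, selecting every variable once more brings the chain to $x^*$, where it stays. These waiting times depend only on the indices $I_t$, and their total expectation is at most
$$4wh^2(1+\log w)+n(1+\log n)=O(n\log n).$$
By Markov's inequality, $\mathbf P(X_N=x^*)\ge0.98$ for some $N=O(n\log n)$. This proves (i).

*Hiding the keys.* Choose the keys independently and uniformly, and fix the algorithm's random bits. Let $H^{(r)}$ be $H$ with $\psi_{r+1}$ replaced by zero. It depends only on $z_1,\ldots,z_r$, and it agrees with $H$ at every state that does not match layer $r$.

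Run the algorithm for at most $h-1$ rounds, answering round $r$ with $H^{(r)}$. The queries of round $r$ depend only on $z_1,\ldots,z_{r-1}$, so each matches layer $r$ with probability at most $2^{-w}$. If there is no such match, this run coincides with the true run. Its output is independent of $z_h$, and so equals $x^*$ with probability at most $2^{-w}$.

The true run therefore outputs $x^*$ in fewer than $h$ rounds with probability at most $hn^c2^{-w}\le1/n$. An algorithm as in (ii) outputs $x^*$ with probability at least $0.48$. Its expected number of rounds, averaged over the keys, is thus at least $h/3$. □

**Remark 5.2 (Some Hypothesis Is Needed).** A routine hidden-path example shows that Theorem 3.2(a) cannot hold for all models. Take $h=\lfloor n/w\rfloor$, random keys $z_1,\ldots,z_h$, and $z_0=z_{h+1}=0$. Split the variables into $3w$ nearly equal groups, whose parities form three $w$-bit words $(\gamma,y_0,y_1)$. Fix a Gray code $\gamma_0=0,\gamma_1,\ldots,\gamma_h$.

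Say that $x$ is at stage $\ell$ if $\gamma=\gamma_\ell$ and $y_{\ell\bmod2}=z_\ell$. There let $H=4^n(1+(w+1)\ell+a)$, where $a$ counts the bits on which the other word $y$ agrees with $z_{\ell+1}$. At states in no stage let $H=0$.

From a state in a stage, every flip changes $H$ by at least $4^n$. Before stage $h$, there is always a group whose flips increase $H$. So the chain from zero is at stage $h$ after $O(w^2h)=O(n\log n)$ steps with probability at least $0.98$. Let $H^{(r)}$ equal $H$ on stages below $r$ and zero elsewhere. The hiding argument above then shows that producing a state at stage $h$ takes $\Omega(n/\log n)$ rounds.

## 6 CONCLUSION

We have shown that on attractive models the number of colors in the running time $O(n/p+k)$ can be replaced by $\sqrt n$, however dense or strongly coupled the model is. The Lookahead sampler follows the sequential chain exactly, so it inherits ergodicity and supports coupling from the past. The exponent $1/2$ is optimal for algorithms that evaluate the density polynomially many times per round.

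Our sharp finite-time bound covers binary variables and monotone initial densities. For other starts and for larger alphabets we obtain $\sqrt n$ in the long run, but only $n^{3/4}$ for an individual sweep. It remains open whether $\sqrt n$ rounds, up to logarithmic factors, suffice for every sweep in those cases.
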